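# A Regularization Newton Method with an Additive Complexity Bound for Smooth Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a regularization Newton method for the nonlinear complementarity problem NCP($F$), where $F$ is monotone and continuously differentiable on $\mathbb R^n$. Its outputs converge to the least-norm solution if a solution exists, and diverge otherwise. Our main result is a global bound on the work. Suppose that some solution has norm at most $R\ge1$, and that $F'$ is Hölder smooth of order $s\in[0,2]$ with constant $L$ on a ball of radius $O(R)$. Then the natural residual falls below $\delta$ after
$$\widetilde O\Big(\sqrt n+\big(LR^{1+s}/\delta\big)^{2/(2+3s)}\Big)$$
Newton steps. Each step evaluates $F$ and $F'$ at one point and solves one linear system of order $n$. The hidden factor is polylogarithmic in $n,R,L,1/\delta$ and in a local bound for $F$ and $F'$. The exponent is $2/5$ if $F'$ is Lipschitz continuous and $1/4$ if $F''$ is. The method uses neither $F''$ nor the values of $s,L,R$. When $n$ is at least a constant times the second term, every deterministic method needs that order of evaluations.

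**Key Words.** Nonlinear complementarity problem, Regularization, Newton method, Monotone function, Global complexity.

**AMS Classification.** 90C33, 90C60, 65K15.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
We measure accuracy by the natural residual $\operatorname{res}(x):=\|\min\{x,F(x)\}\|$. Tikhonov regularization replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and lets $\varepsilon$ decrease to zero.

Sun [21] combined this device with Newton's method, solving one linear system per iteration. For a $P_0$-function his iterates are bounded when the solution set is nonempty and bounded, and they converge superlinearly under a nonsingularity condition. For a monotone and Lipschitz continuous function, with a suitable parameter, they are bounded exactly when (1.1) is solvable [21, Theorem 4.3]. We improve this last result.

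The qualitative side of the monotone case is now well understood. Solodov and Svaiter [20] obtained convergence without a Lipschitz condition, and Zhao and Li [22] studied a regularized central path leading to the least-norm solution. The remaining question is how many linear systems are needed when no regularity of the solution is assumed. The known bounds are of four kinds.

- For affine $F$, interior point methods need $O(\sqrt n\log(1/\delta))$ linear systems [9]; see [11] for a recent account. Their extensions to nonlinear $F$ require scaled Lipschitz or similar conditions [8], [16], which do not follow from ordinary smoothness.
- For Lipschitz continuous $F$, anchored first-order methods need $\widetilde O(1/\delta)$ evaluations [5]. Cutting plane methods depend logarithmically on $1/\delta$, but need at least order $n$ evaluations.
- For Lipschitz continuous $F'$, the Newton proximal extragradient method [13] has ergodic complexity $\widetilde O(\delta^{-2/3})$. Higher-order versions are given in [10], and the exponent $4/7$ for convex–concave problems in [3]. These bounds count auxiliary variational inequalities, not linear systems.
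- The closest works are those of Monteiro, Sicre and Svaiter [12] and of Sicre and Svaiter [19]. They solve only linear systems and retain the ergodic exponent $2/3$, with a multiplicative factor that grows with $n$.

We prove that the cost of the constraints and the cost of the nonlinearity can be added instead of multiplied. Up to logarithmic factors, the number of linear systems needed for $\operatorname{res}(x)\le\delta$ is at most
$$\sqrt n+\Big(\frac{LR^2}{\delta}\Big)^{2/5}\quad\text{or}\quad \sqrt n+\Big(\frac{LR^3}{\delta}\Big)^{1/4},$$
according as $F'$ or $F''$ is $L$-Lipschitz on a sufficiently large ball. These are the cases $s=1$ and $s=2$ of Corollary 5.1. The first term is the classical bound for linear problems. The second cannot be improved by a deterministic method in high dimension, even one that uses all derivatives of $F$ (Theorem 6.1).

To our knowledge these bounds are new for methods that use only $F$, $F'$ and linear systems. Rates in the model where auxiliary variational inequalities are solved at no cost have been improving quickly, notably through anchoring. We claim no priority for the exponents in that model, or for the lower bound.

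The method takes implicit steps along a Tikhonov-regularized flow [4], inside a primal–dual neighborhood [9]. As in the proximal point method [18], each step dissipates the squared change of the residual. We start Newton's method from an extrapolated point, whose error is proportional to that change. One dissipation inequality then pays for both the nonlinearity and the constraints. The search for a nearly critical step length follows [13]. That second derivatives need not be computed is an analogue of Nesterov's superfast methods for convex minimization [15]; see also [17].

Section 2 collects the preliminary results, including the inner Newton procedure. Section 3 states the algorithm and derives the dissipation inequality. Section 4 treats global convergence, Section 5 the complexity, and Section 6 the lower bound. Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of linear and bilinear maps, and $e$ for the vector of ones. Products, quotients and roots of vectors are componentwise. The symmetric part of a matrix $M$ is $\operatorname{sym}M$, and $\|h\|_P^2:=h^TPh$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Arithmetic is exact. From now on $F$ is monotone:
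$$\langle F(x)-F(z),x-z\rangle\ge0\qquad\text{for all }x,z\in\mathbb R^n.$$

## 2. Some Preliminaries

**Definition 2.1.** Let $s\in[0,2]$. The function $F$ is *$(s,L)$-smooth* on a ball if, for all $x,z$ in the ball,

- $\|F'(x)-F'(z)\|\le L\|x-z\|^s$ when $0\le s\le1$, with the convention $0^0=1$;
- $F''$ exists and $\|F''(x)-F''(z)\|\le L\|x-z\|^{s-1}$ when $1<s\le2$.

A continuously differentiable function is $(0,L)$-smooth on every ball, for some $L$ depending on the ball.

Since $F_\varepsilon$ is strongly monotone, NCP($F_\varepsilon$) has a unique solution $x(\varepsilon)$. The following facts are classical [6, Chapter 12].

**Lemma 2.1.** *We have $\|x(\varepsilon)\|\le\|F(0)\|/\varepsilon$, and $\|x(\varepsilon)\|\le\|x^*\|$ for every solution $x^*$ of (1.1). As $\varepsilon\downarrow0$, $x(\varepsilon)$ converges to the least-norm solution if (1.1) is solvable, and $\|x(\varepsilon)\|\to\infty$ otherwise.*

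To a quadruple $(x,y,\varepsilon,\mu)$ with positive entries we attach
$$u:=F(x)+\varepsilon x-y,\qquad \rho:=\sqrt{n\mu/\varepsilon}.$$
Let $\mathcal N$ be the set of such quadruples that satisfy
$$\|xy-\mu e\|\le\mu/4,\qquad \|u\|\le\varepsilon\rho. \tag{2.1}$$

**Lemma 2.2.** *On $\mathcal N$ we have $x^Ty\le\frac54\varepsilon\rho^2$ and $\|x-x(\varepsilon)\|\le2\rho$.*

*Proof.* The first claim follows from $x_iy_i\le5\mu/4$. Put $t=\|x-x(\varepsilon)\|$. Strong monotonicity and complementarity give
$$\varepsilon t^2\le\langle u+y-F_\varepsilon(x(\varepsilon)),\,x-x(\varepsilon)\rangle\le\varepsilon\rho t+x^Ty.$$
Hence $t^2\le\rho t+\frac54\rho^2$, so $t\le2\rho$. ∎

The next lemma bounds all of $F''$ by the symmetric part of $F'$. It combines the argument of Glaeser's inequality [7] with the identity that underlies Korn's inequality.

**Lemma 2.3.** *Let $1<s\le2$, and let $F$ be $(s,L)$-smooth on the ball $\|z-p\|\le\omega$. Put $P:=\operatorname{sym}F'(p)+2L\omega^sI$. For $z$ in this ball and all $h,k,v$,*
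$$|v^T(F'(z)-F'(p))v|\le\frac{\|z-p\|}{\omega}\|v\|_P^2, \tag{2.2}$$
$$|\langle F''(z)[h,k],v\rangle|\le\frac{\|h\|\|k\|_P\|v\|_P+\|k\|\|h\|_P\|v\|_P+\|v\|\|h\|_P\|k\|_P}{\omega}. \tag{2.3}$$

*Proof.* The function $f(z)=v^TF'(z)v$ is nonnegative, and its gradient is $(s-1)$-Hölder with constant $L\|v\|^2$. A step of length $\omega$ from $p$ against the gradient gives
$$0\le f(p)-\omega\|\nabla f(p)\|+L\omega^s\|v\|^2.$$
Therefore $\|\nabla f(z)\|\le\|v\|_P^2/\omega$ throughout the ball. This proves (2.2).

Let $S_h$ be the derivative of $\operatorname{sym}F'$ at $z$ in the direction $h$. We have shown that $|v^TS_hv|\le\|h\|\|v\|_P^2/\omega$ for all $v$. Since $S_h$ is symmetric, it follows that $|k^TS_hv|\le\|h\|\|k\|_P\|v\|_P/\omega$. Now (2.3) follows from the identity
$$\langle F''(z)[h,k],v\rangle=k^TS_hv+h^TS_kv-h^TS_vk. \qquad ∎$$

The algorithm will need approximate zeros of maps of the form
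$$\Theta(z)=\lambda F(z)+Az+q,\qquad \lambda>0,\quad A\text{ diagonal},\quad A\succeq I. \tag{2.4}$$
Such a map is strongly monotone and has a unique zero. We approach it by a second regularization.

**Procedure 2.1.** The input is $\Theta$, a point $p$ and a number $\theta\in(0,1)$. Let $\sigma_0\ge1$ be the Frobenius norm of $\Theta'(p)$, and put $\sigma_i=2^{-i}\sigma_0$. Let $m$ be the first index with $\sigma_m\le\theta/(6\sigma_0)$. Starting from $z^0=p$, compute
$$z^{i+1}=z^i-\big(\Theta'(z^i)+\sigma_iI\big)^{-1}\big(\Theta(z^i)+\sigma_i(z^i-p)\big),\qquad i=0,\dots,m, \tag{2.5}$$
and return $z^{m+1}$.

We call one application of (2.5) a *Newton step*. Its matrix is $\lambda F'(z^i)$ plus a positive diagonal matrix, so it is nonsingular.

**Proposition 2.1.** *Let $d$ be the distance from $p$ to the zero of $\Theta$. Suppose that $F$ is $(s,L)$-smooth on the ball $\|z-p\|\le100d$ and that*
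$$\lambda L(100d)^s\le1/16. \tag{2.6}$$
*Then the point $z$ returned by Procedure 2.1 satisfies $\|\Theta(z)\|\le\theta d/2$.*

*Proof.* We may assume $d>0$. Let $z(\sigma)$ be the zero of $\Theta_\sigma(z):=\Theta(z)+\sigma(z-p)$. If $\bar z$ is the zero of $\Theta$, monotonicity gives $\langle p-z(\sigma),z(\sigma)-\bar z\rangle\ge0$. Hence $\|z(\sigma)-p\|\le d$. Define
$$Q_\sigma:=\operatorname{sym}\Theta'(p)+\sigma I,\qquad \|h\|_\sigma^2:=\frac{h^TQ_\sigma h}{1+\sigma}.$$
Then $\|h\|\le\|h\|_\sigma$ and $\|h\|_{\sigma/2}\le\sqrt2\,\|h\|_\sigma$.

We claim that, for $z$ and $z+h$ within distance $5d$ of $p$, with $\|h\|_\sigma\le4d$, and for all $v$,
$$\operatorname{sym}\Theta_\sigma'(z)\succeq\tfrac12Q_\sigma,\qquad \|\Theta'(z)\|\le2\sigma_0, \tag{2.7}$$
$$\lambda|\langle F(z+h)-F(z)-F'(z)h,v\rangle|\le\frac{1+\sigma}{16}\|h\|_\sigma\|v\|_\sigma. \tag{2.8}$$
If $s\le1$, then $\lambda F'$ varies by at most $1/16$ on this ball, and the claims follow. If $s>1$, apply Lemma 2.3 with $\omega=100d$. By (2.6), $\lambda P\preceq\operatorname{sym}\Theta'(p)$. Thus (2.2) gives the first part of (2.7). Inequality (2.3) gives $\lambda\|F''\|\le3\sigma_0/\omega$, and hence the second part. It also bounds the left side of (2.8) by $\frac32(1+\sigma)\|h\|_\sigma^2\|v\|_\sigma/\omega$, which suffices.

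Suppose that $\|z-z(\sigma)\|_\sigma\le4d$, and let $z^+$ be the Newton iterate for $\Theta_\sigma$ from $z$. With $h=z(\sigma)-z$,
$$\Theta_\sigma'(z)(z^+-z(\sigma))=\lambda\big(F(z+h)-F(z)-F'(z)h\big).$$
Taking the inner product with $z^+-z(\sigma)$ and using (2.7) and (2.8), we get
$$\|z^+-z(\sigma)\|_\sigma\le\tfrac18\|z-z(\sigma)\|_\sigma. \tag{2.9}$$
Moreover $\|\Theta_\sigma(z(2\sigma))\|\le\sigma d$, so (2.7) gives
$$\|z(2\sigma)-z(\sigma)\|_\sigma\le\frac{2\sigma d}{1+\sigma}. \tag{2.10}$$

We now show by induction that
$$\|z^{i+1}-z(\sigma_i)\|_{\sigma_i}\le d\min\{1,\sigma_i\}.$$
For $i=0$ this follows from $\|p-z(\sigma_0)\|_{\sigma_0}\le\sqrt2\,d$ and (2.9). For $i\ge1$, the induction hypothesis and (2.10) give $\|z^i-z(\sigma_i)\|_{\sigma_i}\le d\min\{4,5\sigma_i\}$, and (2.9) applies again. Finally,
$$\|\Theta(z^{m+1})\|\le\|\Theta(z(\sigma_m))\|+2\sigma_0\sigma_md\le3\sigma_0\sigma_md\le\theta d/2. \qquad ∎$$

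## 3. A Regularization Newton Method

Put $\bar\theta:=1/(8\sqrt n)$. Fix $(x,y,\varepsilon,\mu)\in\mathcal N$ and a pair $(a,b)\in\{(1,1),(0,-1),(0,1)\}$ with $a\|x\|\le4\rho$. Let
$$D:=\operatorname{diag}\big(\sqrt{y/x}\big),\qquad r:=\frac{\mu e-xy-b\bar\theta\mu e}{\sqrt{xy}}.$$
By (2.1),
$$\|r\|^2\le\frac{(3\mu/8)^2}{3\mu/4}\le\frac\mu4. \tag{3.1}$$
For a step length $\theta\in(0,\bar\theta]$ define
$$\alpha:=\theta/\bar\theta,\quad \lambda:=24\theta/\varepsilon,\quad \varepsilon_+:=(1-a\theta)\varepsilon,\quad \mu_+:=(1-b\theta)\mu,\quad p:=x-\lambda u.$$
For $z\in\mathbb R^n$ define
$$\Delta x:=z-x,\qquad \Delta y:=\alpha Dr-D^2\Delta x,\qquad y_+:=y+\Delta y,\qquad u_+:=F(z)+\varepsilon_+z-y_+,$$
and
$$\Theta^\theta(z):=\Delta x+\lambda u_+.$$
The map $\Theta^\theta$ has the form (2.4). We denote its zero by $z_\theta$.

A *trial of length $\theta$* applies Procedure 2.1 to $(\Theta^\theta,p,\theta)$. The trial *succeeds* if the returned point $z$ satisfies both
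$$\|\Theta^\theta(z)\|\le\lambda\theta\varepsilon\rho, \tag{3.2}$$
$$\|D\Delta x\|^2\le\alpha\mu/25. \tag{3.3}$$

**Algorithm 3.1.** The input is $\eta\in(0,1]$.

*Step 0.* Set $x=e/\sqrt n$, $\varepsilon=\varepsilon_0:=\max\{1,\|F(x)\|\}$, $y=\varepsilon x$ and $\mu=\varepsilon/n$.

*Step 1.* If $\varepsilon\le\eta$ and $\rho^2\le\varepsilon$, stop and return $x^\eta:=x$. Otherwise set
$$(a,b)=\begin{cases}(1,1)&\text{if }\varepsilon>\eta\text{ and }\|x\|\le4\rho,\\(0,-1)&\text{if }\varepsilon>\eta\text{ and }\|x\|>4\rho,\\(0,1)&\text{if }\varepsilon\le\eta.\end{cases}$$

*Step 2.* Try $\theta=\bar\theta,\bar\theta/2,\bar\theta/4,\dots$ until a trial succeeds. If $\theta<\bar\theta$, set $\theta'=2\theta$ and bisect $[\theta,\theta']$ until $\theta'-\theta\le\theta^2$. During the bisection keep a successful trial at the left endpoint $\theta$ and a failed trial at the right endpoint $\theta'$.

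*Step 3.* Replace $(x,y,\varepsilon,\mu)$ by the quadruple $(z,y_+,\varepsilon_+,\mu_+)$ of the successful trial of length $\theta$. Go to Step 1.

**Remark.** (i) The definition of $\Delta y$ is the damped primal–dual equation
$$y\Delta x+x\Delta y=\alpha(\mu e-xy)-b\theta\mu e.$$
The equation $\Theta^\theta(z)=0$ is an implicit Euler step $z=x-\lambda u_+$, and $p$ is the corresponding explicit step.

(ii) The pair $(1,1)$ lowers the regularization and leaves $\rho$ unchanged. The pair $(0,-1)$ raises $\rho$ when the iterate has outgrown it; this is why no bound on the solution is needed as input. The pair $(0,1)$ removes the barrier at the end.

For a given $z$ put $w:=-\Delta x/\lambda$ and
$$U:=\frac{\|u\|}{\varepsilon\rho},\qquad U_+:=\frac{\|u_+\|}{\sqrt{n\varepsilon_+\mu_+}},\qquad K:=\frac{\|w-u\|^2+\|D\Delta x\|^2/\lambda}{\varepsilon^2\rho^2}. \tag{3.4}$$
Since $\varepsilon\rho=\sqrt{n\varepsilon\mu}$, the number $U_+$ is the value of $U$ at the new quadruple.

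**Proposition 3.1.** *If $z$ satisfies (3.2), then*
$$\|w\|\le\varepsilon\rho,\qquad U_+\le1,\qquad K\le U^2-U_+^2+6\theta. \tag{3.5}$$

*Proof.* We have $\varepsilon_+z-\varepsilon x=\varepsilon_+\Delta x-a\theta\varepsilon x$ and
$$-\langle\Delta y,\Delta x\rangle=\|D\Delta x\|^2-\alpha\langle r,D\Delta x\rangle\ge\tfrac12\|D\Delta x\|^2-\tfrac12\alpha^2\|r\|^2.$$
By monotonicity and $a\|x\|\le4\rho$,
$$\langle u_+-u,\Delta x\rangle\ge\varepsilon_+\lambda^2\|w\|^2-4\lambda\theta\varepsilon\rho\|w\|+\tfrac12\|D\Delta x\|^2-\tfrac12\alpha^2\|r\|^2.$$
Condition (3.2) says that $\|u_+-w\|\le\theta\varepsilon\rho$. Hence
$$\langle u_+-u,\Delta x\rangle\le\frac\lambda2\big(\|u\|^2-\|w\|^2-\|w-u\|^2\big)+\lambda\theta\varepsilon\rho\|w\|.$$
Put $W=\|w\|/(\varepsilon\rho)$. Combining the two inequalities gives
$$(1+2\lambda\varepsilon_+)W^2+K\le U^2+10\theta W+\frac{\alpha^2\|r\|^2}{\lambda\varepsilon^2\rho^2}.$$
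Here $2\lambda\varepsilon_+\ge42\theta$ and $10\theta W\le25\theta W^2+\theta$. By (3.1) the last term is at most $2\theta/3$. Therefore
$$(1+17\theta)W^2+K\le U^2+2\theta. \tag{3.6}$$
Since $U\le1$ and $\theta\le1/8$,
$$W^2\le\frac{1+2\theta}{1+17\theta}\le1-4\theta\le(1-2\theta)^2.$$
Also $\sqrt{n\varepsilon_+\mu_+}\ge(1-\theta)\varepsilon\rho$, so
$$U_+\le\frac{W+\theta}{1-\theta}\le W+2\theta\le1.$$
It follows that $U_+^2\le W^2+4\theta$. Together with (3.6), this proves (3.5). ∎

**Proposition 3.2.** *If a trial succeeds, then $(z,y_+,\varepsilon_+,\mu_+)\in\mathcal N$.*

*Proof.* Since $D^{-1}\Delta y=\alpha r-D\Delta x$, inequalities (3.1) and (3.3) give
$$\|\Delta x\Delta y\|\le\|D\Delta x\|\big(\alpha\|r\|+\|D\Delta x\|\big)\le0.14\,\alpha\mu.$$
For $t\in[0,1]$,
$$(x+t\Delta x)(y+t\Delta y)=(1-t\alpha)xy+t\alpha(1-b\bar\theta)\mu e+t^2\Delta x\Delta y.$$
Every component is at least $0.75\mu-0.14\mu>0$. By continuity, $z>0$ and $y_+>0$. At $t=1$ we obtain
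$$\|zy_+-\mu_+e\|\le(1-\alpha)\mu/4+0.14\,\alpha\mu\le(1-\theta)\mu/4\le\mu_+/4.$$
The second condition in (2.1) is $U_+\le1$, which holds by Proposition 3.1. ∎

For the analysis, choose $R\ge1$, $s$ and $L$ such that
$$\|x(\varepsilon)\|\le R\ \text{ for all }\varepsilon\ge\eta/2,\qquad F\text{ is }(s,L)\text{-smooth on }\{\|z\|\le1000R\}. \tag{3.7}$$
By Lemma 2.1 such a choice always exists, with $s=0$. Put
$$B:=\max_{\|z\|\le6R}\big(\|F(z)\|+\|F'(z)\|\big),\qquad \kappa:=2+n+R+L+B+1/\eta.$$

**Proposition 3.3.** *Algorithm 3.1 is well defined. Every iterate lies in $\mathcal N$ and satisfies*
$$7\eta/8\le\varepsilon\le\varepsilon_0,\qquad \eta/2\le\rho^2\le R^2,\qquad \|x\|\le3R. \tag{3.8}$$
*A trial satisfies (3.2) whenever*
$$\lambda L\big(100\|z_\theta-p\|\big)^s\le1/16. \tag{3.9}$$
*Every accepted step length is at least $\kappa^{-C}$, and every iteration uses at most $C\log^2\kappa$ Newton steps.*

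*Proof.* The initial quadruple lies in $\mathcal N$ and has $\rho=1$. By Proposition 3.2, accepted steps remain in $\mathcal N$. The parameter $\varepsilon$ decreases only when $\varepsilon>\eta$, and then by a factor of at least $7/8$.

By Lemma 2.2, $\|x\|\le R+2\rho$. The number $\rho$ increases only when $4\rho<\|x\|$. In that case $\rho<R/2$, so its new value is below $R$. It decreases only when $\rho^2>\varepsilon$, and then $\rho^2$ remains at least $(7/8)^2\eta$. This proves (3.8).

Proposition 3.1 applies to the exact zero $z_\theta$. Hence
$$d:=\|z_\theta-p\|=\lambda\|w-u\|\le2\lambda\varepsilon\rho\le6R.$$
Also $\|p\|\le\|x\|+\lambda\varepsilon\rho\le6R$. The ball of radius $100d$ about $p$ therefore lies in the ball of (3.7). Under (3.9), Proposition 2.1 gives $\|\Theta^\theta(z)\|\le\theta d/2\le\lambda\theta\varepsilon\rho$, which is (3.2).

Next, $\|y\|\le B+4\varepsilon_0R$ and $\mu=\varepsilon\rho^2/n\ge\eta^2/(4n)$. Consequently
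$$\|D\|^2\le\frac{4\|y\|^2}{3\mu}\le\kappa^C,$$
and $\sigma_0\le\kappa^C$ in every trial.

Let $\theta\le\kappa^{-C}$ with $C$ sufficiently large. Then (3.9) holds, and hence (3.2). By (3.5),
$$\|D\Delta x\|^2\le\|D\|^2(24\theta\rho)^2\le8\sqrt n\,\theta\mu/25,$$
which is (3.3). Thus all sufficiently short trials succeed, and every length tried is at least $\kappa^{-C}$, after enlarging $C$. Step 2 makes $O(\log\kappa)$ trials, and each has $O(\log\kappa)$ Newton steps. ∎

## 4. Global Convergence

Let $\theta_k$ be the step length accepted in iteration $k$.

**Lemma 4.1.** *We have $\sum_k\theta_k\le C\log\kappa$.*

*Proof.* The iterations with $(a,b)=(0,1)$ come after all the others. By (3.8), the products over the three kinds of iteration satisfy
$$\prod_{(1,1)}(1-\theta_k)\ge\frac{7\eta}{8\varepsilon_0},\qquad \prod_{(0,-1)}(1+\theta_k)\le R^2,\qquad \prod_{(0,1)}(1-\theta_k)\ge\frac{\eta}{2R^2}.$$
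Taking logarithms proves the lemma. ∎

**Theorem 4.1.** *Let $F$ be monotone and continuously differentiable. For every $\eta\in(0,1]$, Algorithm 3.1 stops after finitely many Newton steps.*

(i) *If NCP($F$) is solvable, then $x^\eta$ converges to its least-norm solution as $\eta\downarrow0$. Otherwise $\|x^\eta\|\to\infty$.*

(ii) *If NCP($F$) has a solution of norm at most $R$, where $R\ge1$, then $\operatorname{res}(x^\eta)\le6\eta R$.*

*Proof.* Finite termination follows from Proposition 3.3 and Lemma 4.1. At termination $7\eta/8\le\varepsilon\le\eta$ and $\rho\le\sqrt\varepsilon$. Lemma 2.2 gives $\|x^\eta-x(\varepsilon)\|\le2\sqrt\eta$, so (i) follows from Lemma 2.1.

In (ii), Lemma 2.1 shows that the given $R$ may be used in (3.7). At the final iterate,
$$\operatorname{res}(x)\le\|\min\{x,y\}\|+\|F(x)-y\|\le\sqrt{x^Ty}+\varepsilon\rho+\varepsilon\|x\|.$$
The right side is at most $\sqrt{5/4}\,\varepsilon+\varepsilon+3\varepsilon R\le6\eta R$. ∎

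Thus the equivalence between boundedness and solvability holds for the outputs without a Lipschitz condition on $F$.

## 5. Global Complexity

We show that every iteration either takes a long step or has large dissipation $K$. The first lemma transfers information from the failed trial in Step 2 to the successful one.

**Lemma 5.1.** *Let $0<\theta\le\theta'\le\min\{\theta+\theta^2,\bar\theta\}$. At the same iterate, suppose that $z$ satisfies (3.2) for $\theta$ and that $z'$ satisfies (3.2) for $\theta'$. Then*
$$\|z'-z\|\le C\theta^2\rho,\qquad \|D(z'-z)\|^2\le C\theta^3n\mu.$$

*Proof.* Primes mark the quantities belonging to $\theta'$. Put $T=\Theta^\theta/\lambda$ and $T'=\Theta^{\theta'}/\lambda'$. Direct calculation gives
$$T'(z)=T(z)+(1-\theta/\theta')w-a(\theta'-\theta)\varepsilon z-(\alpha'-\alpha)Dr.$$
By (3.2), both $T(z)$ and $T'(z')$ have norm at most $2\theta\varepsilon\rho$. By (3.5), $\|w\|\le\varepsilon\rho$ and $a\|z\|\le7\rho$. Also $1-\theta/\theta'\le\theta$, and (3.1) gives
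$$(\alpha'-\alpha)\|r\|\le4\theta^2\sqrt{n\mu}.$$
With $h=z'-z$, monotonicity now yields
$$\frac{\|h\|^2}{\lambda'}+\|Dh\|^2\le\langle T'(z')-T'(z),h\rangle\le C\theta\varepsilon\rho\|h\|+4\theta^2\sqrt{n\mu}\,\|Dh\|.$$
Since $\lambda'\le48\theta/\varepsilon$ and $\varepsilon\rho^2=n\mu$, Young's inequality bounds the left side by $C\theta^3n\mu$. Both claims follow. ∎

**Proposition 5.1.** *Assume (3.7). In every iteration, the accepted length $\theta$ and the corresponding number $K$ satisfy*
$$K+\theta\ge c\Big(\sqrt n+(LR^s/\eta)^{2/(2+3s)}\Big)^{-1}. \tag{5.1}$$

*Proof.* If $\theta=\bar\theta$, the claim is immediate. Otherwise a trial of some length $\theta'\le\theta+\theta^2$ has failed. Let $z$ be the accepted point. By (3.4),
$$\|z-p\|\le24\theta\rho\sqrt K,\qquad \|D(z-x)\|^2\le24\theta n\mu K. \tag{5.2}$$
We distinguish two cases.

(i) *The failed trial satisfies (3.2).* Then its point $z'$ violates (3.3). By Lemma 5.1 and (5.2),
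$$\frac{8\sqrt n\,\theta\mu}{25}<\|D(z'-x)\|^2\le C\theta n\mu(K+\theta).$$
Hence $K+\theta\ge c/\sqrt n$.

(ii) *The failed trial violates (3.2).* Then (3.9) fails for $\theta'$. Apply Lemma 5.1 to the exact zero $z'=z_{\theta'}$. Since $\|p'-p\|\le24\theta^2\rho$, we obtain
$$\|z_{\theta'}-p'\|\le C\theta^2\rho+24\theta\rho\sqrt K\le C\theta R\sqrt{K+\theta}.$$
Using $\lambda'\le C\theta/\eta$ and $s\le2$, we conclude that
$$\frac1{16}<C\,\frac{LR^s}{\eta}\,\theta^{1+s}(K+\theta)^{s/2}\le C\,\frac{LR^s}{\eta}\,(K+\theta)^{(2+3s)/2}.$$
This also implies (5.1). ∎

**Theorem 5.1.** *Let $F$ be monotone and continuously differentiable. Suppose that NCP($F$) has a solution of norm at most $R$, where $R\ge1$. Suppose also that $F$ is $(s,L)$-smooth on $\{\|z\|\le1000R\}$ for some $s\in[0,2]$. Then Algorithm 3.1 returns a point with $\operatorname{res}(x^\eta)\le6\eta R$ after at most*
$$C\Big(\sqrt n+(LR^s/\eta)^{2/(2+3s)}\Big)\log^3\kappa$$
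*Newton steps, where $C$ is an absolute constant.*

*Proof.* Condition (3.7) holds by Lemma 2.1, and the residual bound is Theorem 4.1(ii). Sum the last inequality in (3.5) over all iterations. The terms in $U$ telescope, and Lemma 4.1 gives
$$\sum_k(K_k+\theta_k)\le1+7\sum_k\theta_k\le C\log\kappa.$$
By Proposition 5.1, the number of iterations is at most
$$C\Big(\sqrt n+(LR^s/\eta)^{2/(2+3s)}\Big)\log\kappa.$$
By Proposition 3.3, each iteration has at most $C\log^2\kappa$ Newton steps. ∎

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, let $\delta\in(0,1]$. Run Algorithm 3.1 with $\eta=1,\frac12,\frac14,\dots$ until $\operatorname{res}(x^\eta)\le\delta$. The total number of Newton steps is at most*
$$C\Big(\sqrt n\,\ell+(LR^{1+s}/\delta)^{2/(2+3s)}\Big)\ell^3,\qquad \ell:=\log(2+n+R+L+B+1/\delta).$$

*Proof.* By Theorem 4.1(ii), the last run has $\eta\ge\delta/(12R)$. There are $O(\ell)$ runs, and $\log\kappa\le C\ell$ in each. The terms $(LR^s/\eta)^{2/(2+3s)}$ form a geometric progression with ratio at least $2^{1/4}$, so their sum is at most $C$ times the last one. ∎

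Apart from the Newton steps, the method needs one evaluation of $F$ per trial and a constant number per run. Since it does not use $s$, $L$ or $R$, the bound holds for all admissible triples at once.

## 6. A Lower Bound

Consider a deterministic method that selects points one after another. At each point it receives the values of $F$ and of all its derivatives. After $N$ evaluations it returns a point. The following proof uses the resisting oracle of Nemirovski and Yudin [14], in the form familiar for higher derivatives [1], [2].

**Theorem 6.1.** *Let $s\in[0,2]$, $L,R>0$ and $n\ge4N+4$. For every such method there is an infinitely differentiable monotone function $F$ with the following properties. It is $(s,L)$-smooth on $\mathbb R^n$, NCP($F$) has a solution of norm at most $R$, and the returned point $x$ satisfies*
$$\operatorname{res}(x)\ge c\,LR^{1+s}(N+1)^{-(2+3s)/2}.$$

*Proof.* Put $m=N+1$ and $\nu=\lfloor n/2\rfloor\ge2m$. Fix an infinitely differentiable function $\psi$ with $0\le\psi'\le1$, with $\psi(t)=0$ for $t\le1$, and with $\psi'(t)=1$ for $t\ge2$. Then $t-2\le\psi(t)\le\max\{t,0\}$. For orthonormal vectors $v_1,\dots,v_m\in\mathbb R^\nu$ define
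$$G(z):=z-3m\,v_1-\sum_{j=1}^{m-1}\psi(\langle v_j,z\rangle)\,v_{j+1}.$$
The map $z\mapsto z-G(z)$ is nonexpansive, so $G$ is monotone. The derivatives $\psi',\psi'',\psi'''$ are bounded, so $G$ is $(s,c_1)$-smooth for an absolute constant $c_1$. Moreover, $G$ vanishes at $z^*=\sum_jt_jv_j$, where $t_1=3m$ and $t_{j+1}=\psi(t_j)$. In particular $\|z^*\|\le3m^{3/2}$.

Let $E=(I,-I)$, with a zero column appended if $n$ is odd. Set
$$F(x):=\beta E^TG(Ex/\gamma),\qquad \gamma:=\frac{R}{3m^{3/2}},\qquad \beta:=\frac{L\gamma^{1+s}}{4c_1}.$$
Since $\|E\|=\sqrt2$, the function $F$ is monotone and $(s,L)$-smooth. The positive and negative parts of $\gamma z^*$ form a solution of norm at most $R$. For each $i\le\nu$, one of $F_i(x)$ and $F_{\nu+i}(x)$ equals $-\beta|G_i(Ex/\gamma)|$. Therefore
$$\operatorname{res}(x)\ge\beta\|G(Ex/\gamma)\|. \tag{6.1}$$

Let $x^1,\dots,x^N$ be the selected points, let $x^m$ be the output, and put $z^k=Ex^k/\gamma$. When $x^k$ is announced, choose $v_k$ orthogonal to $z^1,\dots,z^k$ and to $v_1,\dots,v_{k-1}$. Near $z^k$, the terms of $G$ with $j\ge k$ then vanish. Hence the answer at $x^k$ depends only on $v_1,\dots,v_k$, and the construction is consistent.

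Write $\tau_j=\langle v_j,z^m\rangle$ and $g_j=\langle v_j,G(z^m)\rangle$. Then $\tau_1=3m+g_1$ and $\tau_{j+1}\ge\tau_j-2+g_{j+1}$. Thus
$$0=\tau_m\ge3m-2(m-1)-\sqrt m\,\|G(z^m)\|,$$
so $\|G(z^m)\|\ge\sqrt m$. Inserting this in (6.1) proves the theorem. ∎

Put $N_\delta=(LR^{1+s}/\delta)^{2/(2+3s)}$. When $CN_\delta\le n\le N_\delta^2$, Corollary 5.1 and Theorem 6.1 agree up to logarithmic factors. In this range, no deterministic method gains more than such factors by using higher derivatives or by solving nonlinear subproblems exactly.

## 7. Conclusions

For monotone complementarity problems, the criterion of boundedness in [21] can be strengthened to convergence with an explicit global bound on the number of linear systems. Under Hölder smoothness of order $s\in[0,2]$, the bound is the sum of the interior point term $\sqrt n$ and a term that does not depend on the dimension, up to logarithmic factors. The exponent of the second term is optimal for deterministic methods in high dimension.

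We have not improved the results of [21] for nonmonotone $P_0$-functions, or its local rate. They remain available: if the two methods are run alternately and the point with the smaller residual is reported, the residual guarantees of both hold at twice the number of linear systems.

Our constants have not been tuned, and we report no numerical experiments. We do not prove that the term $\sqrt n$ is necessary. It also remains open whether smoothness of order $s>2$ allows an additive bound with an exponent below $1/4$, using only $F$, $F'$ and linear systems.
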